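# Differential Transcendence in Multitype Branching Diffusions with Immigration

Claude

*Autonomous unpublished manuscript*

*Abstract:* We determine which multitype branching diffusions with immigration, with positive immigration rates and diffusion coefficients, have laws in closed form, in the sense of differentially algebraic functions. The Laplace transforms of the transition laws are differentially algebraic exactly when the graph of influences between types is a disjoint union of stars with arrows pointing to the centres. For any other graph, such as two types influencing each other, the Laplace transform is differentially transcendental at every positive time and for every initial law. The transition density, as a function of the initial and final states, is differentially algebraic exactly when the types do not interact.

## 1 Introduction

Continuous-state branching processes with immigration (CBI-processes), constructed by Kawazu and Watanabe (1971), serve as models both for populations and for interest rates. The one-type diffusion in this class is the CIR-model of Cox et al. (1985). It owes much of its popularity to explicit formulas. Its Laplace transform is elementary, its transition density is given by a Bessel function, and its stationary law is a gamma distribution.

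The corresponding model with $d$ types is

$$dX_i(t)=\Big(a_i-b_{ii}X_i(t)+\sum_{j\ne i}b_{ij}X_j(t)\Big)dt+\sigma_i\sqrt{X_i(t)}\,dB_i(t),\qquad i=1,\dots,d,\tag{1.1}$$

with independent Brownian motions $B_i$. Throughout the paper $a_i>0$, $\sigma_i>0$, $b_{ii}\in\mathbb R$, and $b_{ij}\ge0$ for $i\neq j$.

Xu (2013) studied (1.1) for $d=2$ as a model for the interest rates of two currencies. He distinguished the case $b_{12}=0$, where a strong currency drives a weak one, from the case $b_{12}b_{21}>0$ of mutual influence. His stationary law is given only through an unsolved Riccati system, and his estimators use conditional moments instead of the likelihood. This raises a question. Which of the one-type formulas have analogues for several types, and does the answer depend on who influences whom?

Antal and Krapivsky (2011) solved the Riccati system for two types with one-way influence by hypergeometric functions, in the setting of birth-death processes with mutation. Grasselli and Tebaldi (2008) characterized the affine models whose Riccati flow is globally integrable, but failure of that property does not rule out formulas in special functions. Burden (2026), who treats the model without immigration by perturbation, records that no exact solution is known for a general mutation matrix. We know of no proof that such formulas cannot exist. For a different process, reflected Brownian motion in a wedge, Bousquet-Mélou et al. (2025) decided when the stationary Laplace transform is *differentially algebraic* (D-algebraic). We take this as the meaning of closed form.

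In this work we settle the question for all $d$ and all parameters. For two types the answer is as follows.

| | Laplace transforms of the transition laws, and of the stationary law if it exists | Transition density |
|---|---|---|
| $b_{12}=b_{21}=0$ | D-algebraic | D-algebraic |
| exactly one is positive | D-algebraic | not D-algebraic |
| $b_{12}b_{21}>0$ | not D-algebraic | not D-algebraic |

With three types, feedback is no longer needed to destroy the closed form. Two strong currencies driving one weak currency have a D-algebraic joint Laplace transform. One strong currency driving two weak ones does not, and neither does a chain of three.

The main proof continues the Laplace transform analytically along the Riccati flow in complex time. Its tools have classical origins. The rescaling is Painlevé's small parameter method, and for $d=2$ our loops give the holonomy of the line at infinity; see Ilyashenko and Yakovenko (2008). Obtaining flows as limits of iterates of maps tangent to the identity is the idea behind the theorems of Shcherbakov and Nakai; see Nakai (1994). For the link between pseudogroups and the transcendence of first integrals, see Casale (2006).

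Section 2 contains the definitions. The results on Laplace transforms are stated in Section 3, and the result on densities in Section 4. Section 5 contains the proofs.

## 2 Multitype CBI-processes and closed forms

Replacing $X_i$ by $2X_i/\sigma_i^2$ changes $\sigma_i^2$ to $2$, $a_i$ to $2a_i/\sigma_i^2$ and $b_{ij}$ to $b_{ij}\sigma_j^2/\sigma_i^2$. This affects none of the properties studied here, so we assume $\sigma_i^2=2$ from now on.

Let $\mathbf D=[0,\infty)^d$ and $A=(a_1,\dots,a_d)^{\mathrm T}$. Let $v_t(\lambda)=(v_1(t,\lambda),\dots,v_d(t,\lambda))^{\mathrm T}$ solve

$$\frac{\partial}{\partial t}v_t=-\phi(v_t),\quad v_0=\lambda,\qquad \phi_j(\lambda)=\lambda_j^2+b_{jj}\lambda_j-\sum_{i\ne j}b_{ij}\lambda_i .\tag{2.1}$$

(In the corresponding formula of Xu (2013), $b_{12}$ and $b_{21}$ should be interchanged.) The transition semigroup of (1.1) is given by

$$\int_{\mathbf D}e^{-\langle\lambda,y\rangle}Q_t(x,dy)=e^{-\langle x,v_t(\lambda)\rangle-\psi_t(\lambda)},\qquad \psi_t(\lambda)=\int_0^t\langle A,v_s(\lambda)\rangle ds;\tag{2.2}$$

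see Duffie et al. (2003). Let $B$ be the matrix with diagonal entries $b_{ii}$ and off-diagonal entries $-b_{ij}$. If its eigenvalues have positive real parts, there is a stationary law $Q_\infty$, with Laplace transform $e^{-\psi_\infty}$; see Xu (2013) for $d=2$ and Jin et al. (2020) in general.

**Definition 2.1** An analytic function $f(z_1,\dots,z_m)$ on a connected open set is *D-algebraic* if, for each $k$, it satisfies an equation $P_k(f,\partial_kf,\dots,\partial_k^nf)=0$, where $P_k$ is a nonzero polynomial with constant coefficients. Otherwise it is *differentially transcendental*. A map is D-algebraic if its components are.

Equivalently, the field generated by $f$ and all its partial derivatives has finite transcendence degree over $\mathbb C$. From this one sees that the class is closed under algebraic operations, differentiation, composition and local inversion of maps; see also Bernardi et al. (2021, Section 6.1). It contains the elementary and elliptic functions, and the Bessel, hypergeometric and Painlevé functions with fixed parameters. Definition 2.1 also gives the following limit property.

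**(L)** If $f(z,r)$ is D-algebraic in $(z,r)$, and $f(\cdot,r_n)$ converges with all derivatives to an analytic function, then the limit is D-algebraic.

For $j\ne i$ we draw an arrow $j\to i$ if $b_{ij}>0$, that is, if type $j$ influences type $i$.

**Condition 2.2** No type has two outgoing arrows, and no type has both an incoming and an outgoing arrow.

This says that each connected component of the graph is a star: a centre together with some leaves, possibly none, whose arrows point to the centre.

## 3 Laplace transforms

The positive result is essentially the computation of Antal and Krapivsky (2011), with immigration added. We include it to complete the classification.

**Theorem 3.1** *Suppose Condition 2.2 holds. Then $v_t$ and the Laplace transform of $Q_t(x,\cdot)$ are D-algebraic in $\lambda$ for all $t>0$ and $x\in\mathbf D$.*

*If in addition all $b_{ii}>0$, the Laplace transform of $Q_\infty$ is $\prod_jU_j(\lambda)^{-a_j}$. Here $U_i=1+\lambda_i/b_{ii}$ for a centre $i$, and for a leaf $j\to i$,*

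$$U_j={}_2F_1(m,m';\nu;\zeta)+\frac{\lambda_j}{b_{jj}}\,{}_2F_1(m,m';\nu+1;\zeta),$$

*where $\zeta=\lambda_i/(b_{ii}+\lambda_i)$, $m+m'=\nu=b_{jj}/b_{ii}$ and $mm'=b_{ij}/b_{ii}$.*

Our main result is a strong converse. Let $\mathcal E=\sum_j\lambda_j\,\partial/\partial\lambda_j$, and let $\mathcal M$ be the field of quotients of entire functions on $\mathbb C^d$.

**Theorem 3.2** *Suppose Condition 2.2 fails. Let $X(0)$ have any distribution on $\mathbf D$, let $t>0$, and put $L(\lambda)=\mathbf E[e^{-\langle\lambda,X(t)\rangle}]$. Then $L,\mathcal EL,\mathcal E^2L,\dots$ are algebraically independent over $\mathcal M$. In particular, the Laplace transforms of all the laws $Q_t(x,\cdot)$, and of $Q_\infty$ when it exists, are differentially transcendental.*

**Corollary 3.3** *Under the assumptions of Theorem 3.2, the Laplace transform of the real random variable $\langle u,X(t)\rangle$ is differentially transcendental for almost every $u\in(0,\infty)^d$. If $d=2$, there are at most countably many exceptional directions.*

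Exceptional directions do occur. If $d=2$, $b_{11}=b_{22}$ and $b_{12}=b_{21}$, then $X_1+X_2$ is a CIR-process. The corollary does not decide a prescribed direction, and it does not cover the individual marginals.

The next result concerns the process without immigration.

**Corollary 3.4** *Let $t>0$ and $x\in(0,\infty)^d$. Each of $v_t(\lambda)$ and $\langle x,v_t(\lambda)\rangle$ is D-algebraic in $\lambda$ if and only if Condition 2.2 holds.*

**Remark 3.5** Consider a linear birth-death process with positive birth rates, in which individuals mutate along the arrows of a graph. The functions $1-G_j$, where $G_j$ is the joint generating function for one ancestor of type $j$, solve (2.1) after rescaling. By Corollary 3.4, the solution $(G_j)$ of Antal and Krapivsky (2011) has no D-algebraic extension to back mutation, to two successive mutations, or to two alternative mutant types.

## 4 Transition densities

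For $t>0$ and $x\in(0,\infty)^d$, the law $Q_t(x,\cdot)$ has a density $p_t(x,y)$ on the open orthant, analytic in $(x,y)$; see Section 5. The likelihood of low frequency observations is a product of such densities.

**Theorem 4.1** *Let $t>0$. The function $(x,y)\mapsto p_t(x,y)$ is D-algebraic if and only if $b_{ij}=0$ for all $i\ne j$.*

**Remark 4.2** Differential transcendence excludes finite formulas built from the functions and operations listed after Definition 2.1. It does not exclude infinite series, definite integrals depending on a parameter, or special functions whose indices vary with the argument.

## 5 Proofs

**Proof of Theorem 3.1** System (2.1) splits over the components, so consider one star with centre $1$. Put $b=b_{11}$, $\omega(s)=1/v_1(s,\lambda)$ and $u_j(s)=\exp\int_0^sv_j(r,\lambda)dr$. Then $\dot\omega=1+b\omega$, so $\omega(t)$ is an affine function of $1/\lambda_1$. Also $u_1(t)=1+\lambda_1\int_0^te^{-bs}ds$. For a leaf $j$,

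$$\ddot u_j+b_{jj}\dot u_j=b_{1j}u_j/\omega,\qquad u_j(0)=1,\quad\dot u_j(0)=\lambda_j .\tag{5.1}$$

Substituting $d/ds=(1+b\omega)\,d/d\omega$ turns this into a linear equation in $\omega$ with rational coefficients that do not involve $\lambda$. Take a fundamental system $f_1,f_2$ on the interval $\{\omega>0,\ 1+b\omega>0\}$, which contains the path $\omega(s)$ when $\lambda_1$ is large. Then $u_j(t)$ and $\dot u_j(t)$ are rational in $\lambda$ and in the values of $f_k,f_k'$ at $\omega(0)$ and $\omega(t)$. Hence they are D-algebraic, and so are $v_j=\dot u_j/u_j$ and $e^{-\psi_t}=\prod_ju_j(t)^{-a_j}$.

Now let all $b_{ii}>0$ and put $\zeta(s)=1/(1+b\omega(s))$. Then $\dot\zeta=-b\zeta$ and $1/\omega=b\zeta/(1-\zeta)$. The functions $F_k={}_2F_1(m,m';\nu+k;\zeta)$ satisfy the contiguity relations

$$\zeta F_1'=\nu(F_0-F_1),\qquad \nu(1-\zeta)F_0'=mm'F_1 .$$

By these and (5.1), $u_jF_0+\dot u_jF_1/b_{jj}$ is constant in $s$. Comparing $s=0$ with $s=\infty$ gives $u_j(\infty)=U_j$. $\square$

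We now prepare the proof of Theorem 3.2. If $\hat\mu$ is the Laplace transform of $X(0)$, then $L=\hat\mu(v_t)e^{-\psi_t}$. This function is holomorphic on $\Omega=\{\operatorname{Re}\lambda_j>0\text{ for all }j\}$. For $\varepsilon>0$ put

$$\lambda_\varepsilon(w)=\Big(\frac1{\varepsilon w_1},\dots,\frac1{\varepsilon w_d}\Big),\qquad h_j(w)=b_{jj}-\sum_{i\ne j}b_{ij}\frac{w_j}{w_i},$$

and, with $\mathbf 1=(1,\dots,1)$,

$$R_\varepsilon(w)=-\log\frac{L(\lambda_\varepsilon(w))}{L(\lambda_\varepsilon(\mathbf 1))\prod_jw_j^{a_j}} .$$

**Lemma 5.1** *As $\varepsilon\to0$, locally uniformly for $w\in\Omega$, we have $R_\varepsilon(w)\to0$ and $v_t(\lambda_\varepsilon(w))\to\bar v$, where $\bar v\in(0,\infty)^d$ does not depend on $w$.*

*Proof.* First let $w$ be real and $\lambda=\lambda_\varepsilon(w)$. The functions $\omega_j=1/v_j(\cdot,\lambda)$ satisfy $\dot\omega_j=1+\omega_jh_j(\omega)$. As long as every ratio $\omega_j(s)/(\varepsilon w_j+s)$ lies in $[1/2,2]$, we have $|h_j|\le C=C(w)$, and therefore

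$$|\omega_j(s)-\varepsilon w_j-s|\le2Cs(\varepsilon w_j+s).$$

So these bounds persist for $s\le1/(8C)$. Since $v_j=(\log\omega_j)^{\boldsymbol\cdot}-h_j$, for small $\delta$ we get, uniformly in $\varepsilon$,

$$\psi_\delta(\lambda)=-\sum_ja_j\log\big(\varepsilon w_j\,v_j(\delta,\lambda)\big)+O(\delta).$$

The vector $v_\delta(\lambda)$ is increasing in $\lambda$, and its coordinates are at most $2/\delta$. It therefore has a positive finite limit as $\varepsilon\to0$, independent of $w$. By the flow property, $v_t(\lambda)$ and $\psi_t(\lambda)-\psi_\delta(\lambda)$ also have positive finite limits independent of $w$. Thus $\limsup|R_\varepsilon(w)|=O(\delta)$, and $\delta$ is arbitrary.

For complex $w$, use $|L(\lambda)|\le L(\operatorname{Re}\lambda)$, the monotonicity of $L$, and Vitali's theorem. Finally, $v_j(t,\cdot)$ is the Laplace exponent of an infinitely divisible law on $\mathbf D$, and it is bounded. Hence

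$$v_j(t,\lambda)=\int_{\mathbf D\setminus\{0\}}(1-e^{-\langle\lambda,y\rangle})\,l_j(dy)\tag{5.2}$$

for a measure $l_j$ of total mass $\bar v_j$. This gives $|\bar v_j-v_j(t,\lambda)|\le\bar v_j-v_j(t,\operatorname{Re}\lambda)$. $\square$

Next we describe the analytic continuation of $R_\varepsilon$. Fix a point $w^0\in(0,\infty)^d$ with distinct coordinates, and consider the system

$$\frac{dw_j}{ds}=1+\varepsilon w_jh_j(w),\qquad \frac{d\rho}{ds}=\varepsilon\sum_ja_jh_j(w),\qquad\frac{d\tau}{ds}=\varepsilon .\tag{5.3}$$

Its solution from $(w,0,0)$ satisfies $\lambda_\varepsilon(w(s))=v_{\varepsilon s}(\lambda_\varepsilon(w))$. The function

$$K(\tau,y)=\psi_\tau(y)-\log\frac{\hat\mu(v_\tau(y))}{\hat\mu(y)}$$

is holomorphic for $y$ near $\bar v$ and $\tau$ in a complex disc $|\tau|<\tau_0$, and $K(0,y)=0$. The flow property gives

$$\log L(v_\tau(\lambda))=\log L(\lambda)+\psi_\tau(\lambda)-K(\tau,v_t(\lambda)).$$

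Since $d\log w_j/ds=1/w_j+\varepsilon h_j$, this becomes

$$R_\varepsilon(w(s))=R_\varepsilon(w)+\rho(s)+K\big(\tau(s),v_t(\lambda_\varepsilon(w))\big).\tag{5.4}$$

For small $\varepsilon$, the identity theorem extends (5.4) to $w$ in a fixed complex ball around $w^0$ and to small complex $s$.

Now follow (5.3) along any path in the complex $s$-plane on which all $w_j(s)$ stay finite and nonzero and $|\tau(s)|<\tau_0$. The right side of (5.4) remains holomorphic in $(s,w)$, and $w\mapsto w(s)$ remains locally biholomorphic. The right side is locally a function of $w(s)$ alone, because this amounts to the vanishing of a Jacobian determinant in $(s,w)$, which persists along the path. Therefore (5.4) gives an analytic continuation of $R_\varepsilon$ along the curve $w(s)$.

We use the following terms.

- A *move* is a family of maps $g_\varepsilon$ of $(w,\rho,\tau)$, holomorphic for $(w,\varepsilon)$ near $(w^0,0)$, with $g_0=\mathrm{id}$. It must be obtained by following (5.3) along a complex time path that depends continuously on $(w,\varepsilon)$ and keeps all $w_j$ finite and nonzero. Compositions and inverses of moves are moves.
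- A vector field $Y$ is *attainable* if $g_\varepsilon=\mathrm{id}+c\varepsilon^kY+O(\varepsilon^{k+1})$ for some move, some $k\ge1$ and some $c\in\mathbb C\setminus\{0\}$.

The coefficients of attainable fields, and of their Lie brackets, depend only on $w$. For such a field $W$ put

$$\chi_W=W\rho+K_0\,W\tau,\qquad K_0=\partial_\tau K(0,\bar v).$$

**Lemma 5.2** *Suppose that, for infinitely many integers $k\geq1$, there is an iterated bracket $W$ of attainable fields such that $\chi_W$ is homogeneous of degree $k$ and $\chi_W(w^0)\ne0$. Then $L,\mathcal EL,\dots$ are algebraically independent over $\mathcal M$.*

*Proof.* Suppose they are dependent. Applying $\mathcal E$ repeatedly to a minimal relation shows that $\mathcal M(L,\mathcal EL,\dots)$ has finite transcendence degree over $\mathcal M$. So $\mathcal E\log L,\dots,\mathcal E^n\log L$ are dependent for some $n$.

Let $\mathcal E_w=\sum_jw_j\,\partial/\partial w_j$, which corresponds to $-\mathcal E$, and write $Jf=(\mathcal E_wf,\dots,\mathcal E_w^nf)$. We obtain a nonzero polynomial $P_\lambda$ in $n$ variables, with coefficients entire in $\lambda$ and independent of $\varepsilon$, such that

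$$P_{\lambda_\varepsilon(w)}\big(JR_\varepsilon(w)\big)=0 .\tag{5.5}$$

Every analytic continuation of $R_\varepsilon$ within $(\mathbb C\setminus\{0\})^d$ also satisfies (5.5). Choose $\varepsilon_m\to0$ and $w^m\to w^0$ with $P_{\lambda_{\varepsilon_m}(w^m)}\ne0$. After normalizing the coefficient vectors and passing to a subsequence, these polynomials converge to a polynomial $P\ne0$.

Let $\Phi=e^{r_NY_N}\circ\dots\circ e^{r_1Y_1}$ be a composition of flows of attainable fields, with small complex times $r_l$. Define $R_\Phi$ near $w^0$ by

$$R_\Phi(\tilde w)=\rho+K(\tau,\bar v),\qquad\text{where }(\tilde w,\rho,\tau)=\Phi(w,0,0).$$

We claim that

$$P\big(JR_\Phi(w^0)\big)=0 .\tag{5.6}$$

Let $c_l,k_l$ be the constants attached to $Y_l$. The left side of (5.6) is holomorphic in the $r_l$, so we may assume $r_l/c_l>0$. Iterate the move for $Y_1$ exactly $\lfloor r_1/(c_1\varepsilon^{k_1})\rfloor$ times, then treat $Y_2$ in the same way, and so on. Each block is an Euler scheme with total error $O(\varepsilon)$. Hence the composition converges to $\Phi$ uniformly near $w^0$.

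During a single move $\tau$ varies by $O(\varepsilon)$. So $|\tau|<\tau_0$ along the whole concatenated path if the $r_l$ are small. By (5.4) and Lemma 5.1, the resulting continuations of $R_\varepsilon$ converge to $R_\Phi$ uniformly on a complex neighbourhood of $w^0$, and hence with all derivatives. Evaluating (5.5) for these continuations at $(\varepsilon_m,w^m)$ proves (5.6).

Finally take brackets $W_1,\dots,W_n$ as in the hypothesis, with distinct degrees $d_1,\dots,d_n$. The vectors

$$J\chi_{W_l}(w^0)=\chi_{W_l}(w^0)\,(d_l,d_l^2,\dots,d_l^n)$$

form a basis of $\mathbb C^n$. If $W$ is a bracket of length $\ell$, the corresponding group commutator of time-$r$ flows is $\mathrm{id}\pm r^\ell W+O(r^{\ell+1})$. So for any $\xi\in\mathbb C^n$ we can choose $\Phi=\mathrm{id}+\delta\sum_l\xi_lW_l+o(\delta)$ as $\delta\to0$. Then

$$JR_\Phi(w^0)=\delta\sum_l\xi_l\,J\chi_{W_l}(w^0)+o(\delta).$$

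By (5.6), the lowest nonzero homogeneous part of $P$ vanishes on all of $\mathbb C^n$, a contradiction. $\square$

**Proof of Theorem 3.2**

**(1)** We first reduce to a connected graph. Write $\lambda=(\lambda',\lambda'')$, where $\lambda'$ belongs to a component that violates Condition 2.2. This component is itself a process of the form (1.1), with Laplace transform $L(\lambda',0)$.

Suppose $L,\dots,\mathcal E^nL$ satisfy a nontrivial relation with entire coefficients. Put $\lambda''=\delta u$, with a positive vector $u$ for which the coefficients do not all vanish identically in $(\lambda',\delta)$. Divide by their highest common power of $\delta$ and let $\delta\downarrow0$. Each $\mathcal E^kL(\lambda)$ is the expectation of a bounded continuous function of $\langle\lambda,X(t)\rangle$. So we obtain a nontrivial relation for $L(\lambda',0)$.

It remains to verify the hypothesis of Lemma 5.2 for connected graphs.

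**(2)** Let $d=2$, so that $b_{12},b_{21}>0$. Put $w_1=z\theta$ and $w_2=z(\theta+1)$. Then

$$h_1=b_{11}-b_{21}\frac{\theta}{\theta+1},\qquad h_2=b_{22}-b_{12}\frac{\theta+1}{\theta}.$$

With $M=(\theta+1)h_2-\theta h_1$ and $N=\theta(\theta+1)(h_1-h_2)$, system (5.3) becomes

$$\frac{d}{d\theta}(z,\rho,\tau)=\frac{\varepsilon z}{1+\varepsilon zN}\,\big(zM,\ a_1h_1+a_2h_2,\ 1\big).\tag{5.7}$$

We need the following residues.

| | $M$ | $a_1h_1+a_2h_2$ | $MN$ |
|---|---|---|---|
| $\theta=0$ | $-b_{12}$ | $-a_2b_{12}$ | $-b_{12}^2$ |
| $\theta=-1$ | $b_{21}$ | $a_1b_{21}$ | $-b_{21}^2$ |

Let $g_1$ be the move in which $\theta$ runs once counterclockwise around $0$ alone and returns to its initial value. Define $g_2$ in the same way with $-1$. Their first-order terms show that the fields

$$Z_1=z^2\partial_z+a_2z\,\partial_\rho,\qquad Z_2=z^2\partial_z+a_1z\,\partial_\rho$$

are attainable. We shall find an attainable field, or a bracket of such fields, of the form

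$$Z=z^k\big(\alpha(\theta)z\,\partial_z+\beta(\theta)\partial_\rho+\gamma(\theta)\partial_\tau\big),\qquad k\ge2,\tag{5.8}$$

such that $\alpha$ and $\chi=\beta+K_0\gamma$ do not both vanish at $w^0$. If $a_1\ne a_2$, take $Z=[Z_1,Z_2]=(a_1-a_2)z^2\partial_\rho$.

If $a_1=a_2$, then $[Z_1,Z_2]=0$, so the move $(g_2g_1)^{-1}g_1g_2$ equals $\mathrm{id}+\varepsilon^3Z+O(\varepsilon^4)$ for some field $Z$. Since (5.7) is invariant under $(z,\varepsilon)\mapsto(cz,\varepsilon/c)$, this field has the form (5.8) with $k=3$. To compute $\alpha$, put $x=1/(\varepsilon z)$. Then $dx/d\theta=-M+MN/x+O(x^{-2})$. So $g_l$ acts as

$$x\mapsto x+p_l+q_lx^{-1}+r_lx^{-2}+O(x^{-3}),$$

where

$$p_1=2\pi\mathrm i\,b_{12},\quad q_1=-2\pi\mathrm i\,b_{12}^2,\quad p_2=-2\pi\mathrm i\,b_{21},\quad q_2=-2\pi\mathrm i\,b_{21}^2 .$$

Consequently

$$g_1g_2(x)-g_2g_1(x)=\frac{p_1q_2-p_2q_1}{x^2}+O(x^{-3}),\qquad p_1q_2-p_2q_1=4\pi^2b_{12}b_{21}(b_{12}+b_{21})>0 .$$

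Hence $\alpha\ne0$.

In both cases, $[Z_1,Z]$ is again of the form (5.8), with $k$ replaced by $k+1$ and

$$(\alpha,\chi)\mapsto\big((k-1)\alpha,\ k\chi-a_2\alpha\big).$$

Under repeated bracketing with $Z_1$, the pair $(\alpha,\chi)$ at $w^0$ never becomes zero. Since $a_2>0$, two consecutive values of $\chi$ cannot both vanish. As $\chi_Z=z^k\chi(\theta)$ is homogeneous of degree $k$, Lemma 5.2 applies.

**(3)** Let $d\ge3$. For $\varepsilon=0$ the solution of (5.3) has $w(s)=w+s\mathbf 1$. Follow (5.3) along a fixed closed time path that winds once around $-w_i^0$ and around no other $-w_j^0$. By the residue theorem this move is $\mathrm{id}-2\pi\mathrm i\,\varepsilon Y_i+O(\varepsilon^2)$, where

$$Y_i=\sum_{j\ne i}b_{ij}\Big[(w_j-w_i)^2\partial_j+a_j(w_j-w_i)\partial_\rho\Big],\qquad\partial_j=\frac{\partial}{\partial w_j}.$$

(The logarithmic terms behind this monodromy are visible in the first-order expansion of Burden (2026, Lemma 1).)

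For a bracket $W$ of length $k$ in these fields, $\chi_W=W\rho$ is a homogeneous polynomial of degree $k$. It suffices to show that $W\rho\not\equiv0$ for brackets of unbounded length, since $w^0$ can then be chosen outside the countably many zero sets.

Every bracket $W$ in $Y_1$ and $Y_2$ has three properties, which hold for $Y_1,Y_2$ and are preserved by brackets:

- $Ww_1$ and $Ww_2$ depend only on $(w_1,w_2)$.
- For $j\ge3$, $Ww_j$ depends only on $(w_1,w_2,w_j)$ and has degree at most two in $w_j$.
- $W\rho-\frac12\sum_{j\ge3}a_j\partial_j(Ww_j)$ depends only on $(w_1,w_2)$.

Let $c(W)$ be the coefficient of $w_3^2$ in $Ww_3$. Then $\partial_3(W\rho)=a_3c(W)$, so $c(W)\not\equiv0$ implies $W\rho\not\equiv0$.

The graph is connected, has at least three vertices and violates Condition 2.2. So, after relabelling, it contains a fork $3\to1$, $3\to2$ or a chain $3\to2\to1$. Indeed, the only other possible violation is a two-cycle, and any third type adjacent to a two-cycle creates a fork or a chain.

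*Case 1: for some labelling, $b_{12}>0$, $b_{13}>0$ and $b_{21}+b_{23}>0$.* Put $x=1/(w_1-w_2)$ and $y=1/(w_1-w_3)$. Then

$$Y_1x=b_{12},\qquad Y_1y=b_{13},\qquad Y_2y=\varphi(y/x),\qquad\varphi(u)=b_{23}(u-1)^2-b_{21}u^2 .$$

For $W=(\operatorname{ad}Y_1)^kY_2$ we have $Wy=Y_1^k(Y_2y)$. Also $Wy=y^2(Ww_3-Ww_1)$, which tends to $c(W)$ as $w_3\to\infty$. Therefore

$$c(W)=\frac{d^k}{dr^k}\,\varphi\Big(\frac{b_{13}r}{x+b_{12}r}\Big)\Big|_{r=0}.$$

The polynomial $\varphi$ is not constant, so this function of $r$ has a pole. Infinitely many of its derivatives at $0$ are thus nonzero.

*Case 2: Case 1 does not occur, and there is a fork $3\to1$, $3\to2$.* Then $b_{12}=b_{21}=0$, so $Y_1$ and $Y_2$ annihilate $w_1$ and $w_2$. The fields $V_l=(w_3-w_l)^2\partial_3$ satisfy $[[V_1,V_2],V_1]=-2(w_2-w_1)^2V_1$. For $W=(\operatorname{ad}[Y_1,Y_2])^kY_1$ this gives

$$c(W)=b_{13}\big(-2b_{13}b_{23}(w_2-w_1)^2\big)^k\not\equiv0 .$$

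*Case 3: Case 1 does not occur, and there is no fork.* Then there is a chain $3\to2\to1$. We have $b_{21}=0$, since otherwise Case 1 would occur with labels $1$ and $2$ exchanged. No type points to both $1$ and $2$. So the variables $w_j$ moved by $Y_2$ do not appear in $Y_1$, and $W=(\operatorname{ad}Y_1)^kY_2$ is obtained by applying $Y_1^k$ to the coefficients of $Y_2$. For $k\ge1$,

$$W\rho=-k!\,b_{12}^k\,(w_2-w_1)^{k+1}\sum_{j\ne2}a_jb_{2j}\not\equiv0 .$$

Lemma 5.2 applies in all three cases. The statement about $Q_\infty$ follows by taking it as the initial law. $\square$

**Proof of Corollary 3.3** Suppose $r\mapsto L(ru)$ is D-algebraic. Then so is $s\mapsto L(e^su)$. Hence finitely many distinct monomials in $L,\mathcal EL,\dots$ are linearly dependent along the ray through $u$, and their Wronskian with respect to $\mathcal E$ vanishes on that ray.

Distinct monomials in a differential indeterminate are linearly independent over the constants. So this Wronskian is a nonzero polynomial in $L,\mathcal EL,\dots$, and by Theorem 3.2 it is a nonzero analytic function. Its zero set is null, and for $d=2$ it contains at most countably many rays. There are only countably many such Wronskians. $\square$

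**Proof of Corollary 3.4** Sufficiency is part of Theorem 3.1. Suppose Condition 2.2 fails. Liouville's formula for (2.1) gives

$$\det\frac{\partial v_t}{\partial\lambda}=\exp\Big\{-t\sum_jb_{jj}-2\int_0^t\sum_jv_j(s,\lambda)\,ds\Big\}.$$

Up to a constant, this is the Laplace transform of $Q_t(0,\cdot)$ for $A=(2,\dots,2)^{\mathrm T}$. By Theorem 3.2, $v_t$ is not D-algebraic.

Let $\ell_k=(\phi\cdot\nabla)^k\langle x,\lambda\rangle$. This polynomial has leading part $k!\sum_jx_j\lambda_j^{k+1}$. By the Vandermonde determinant, $\ell_0,\dots,\ell_{d-1}$ have nonzero Jacobian, so each $\lambda_j$ is algebraic over $\mathbb C(\ell_0,\dots,\ell_{d-1})$. The flow property gives $(\phi\cdot\nabla)^k\langle x,v_t\rangle=\ell_k(v_t)$, and $v_t$ is a local diffeomorphism. So if $\langle x,v_t\rangle$ were D-algebraic, $v_t$ would be D-algebraic too. $\square$

For the last proof we use interior regularity for second-order parabolic equations with analytic, time-independent coefficients; see Friedman (1964) and Eidelman (1969). Distributional solutions are smooth, and analytic in the space variables. Each derivative at the centre of a space-time box is bounded by a constant times the $L^1$-norm on the box. The constant depends only on the box, the order, the ellipticity constant, and bounds for the coefficients and their derivatives.

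Let $\mathcal A$ be the generator of (1.1). By the two Kolmogorov equations, the measure $dt\,dx\,Q_t(x,dy)$ solves

$$2\partial_tp=(\mathcal A_x+\mathcal A_y^*)p\quad\text{on }(0,\infty)^{1+2d}.\tag{5.9}$$

This yields the analytic density $p_t(x,y)$, also when $A=0$. The forward equation alone yields an analytic density $p_t(0,y)$.

**Proof of Theorem 4.1** If there are no arrows, $p_t$ is a product of CIR transition densities, which are D-algebraic. There remain two cases.

**(1)** Suppose Condition 2.2 fails. We shall recover $v_t$ from the behaviour of $p_t$ at large states. Put

$$S(x,y,\lambda)=\langle x,v_t(\lambda)\rangle-\langle\lambda,y\rangle,\qquad x^0=\lambda^0=\mathbf 1,\qquad y^0=\nabla_\lambda\langle x^0,v_t\rangle(\lambda^0).$$

By (5.2), $e^{-\langle x^0,v_t\rangle}$ is the Laplace transform of a compound Poisson law. Each $l_j$ charges $\{y_j>0\}$, since $v_j(t,\cdot)$ is positive at the $j$-th unit vector. So this law charges the open orthant, where it has a density. Tilting it by $e^{-\langle\lambda^0,y\rangle}$ gives two facts. The Hessian of $S(x^0,y^0,\cdot)$ at $\lambda^0$ is negative definite. By the Riemann–Lebesgue lemma, for every $\delta>0$ there is $c>0$ with

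$$\operatorname{Re}\langle x,v_t(\lambda^0+\mathrm i\xi)-v_t(\lambda^0)\rangle\ge c\qquad\text{for }|\xi|\ge\delta\tag{5.10}$$

at $x=x^0$. Each summand in (5.10) is nonnegative, so after decreasing $c$ the bound holds for all real $x$ near $x^0$.

For $(x,y)$ near $(x^0,y^0)$, let $\lambda(x,y)$ be the critical point of $S$ near $\lambda^0$, and let $I(x,y)$ be the critical value. We claim that, as the real number $n$ tends to infinity,

$$-n^{-1}\log p_t(nx,ny)\to I(x,y)\quad\text{with all derivatives, near }(x^0,y^0).\tag{5.11}$$

Write $S_0=S(x,y,\lambda^0)$ and $q_n=n^de^{nS_0}p_t(nx,ny)$. As a function of $y$, this is the density on the open orthant of a finite measure whose Fourier transform at $n\xi$ is

$$\exp\big\{-n\langle x,v_t(\lambda^0+\mathrm i\xi)-v_t(\lambda^0)\rangle-\psi_t(\lambda^0+\mathrm i\xi)\big\}.$$

Split $q_n=q_n^{(1)}+q_n^{(2)}$ according to $|\xi|\le\delta$ or $|\xi|>\delta$, with $\delta$ small. The saddle point method gives

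$$q_n^{(1)}=\Big(\frac n{2\pi}\Big)^d\int_{|\xi|\le\delta}e^{-n[S(x,y,\lambda^0+\mathrm i\xi)-S_0]-\psi_t(\lambda^0+\mathrm i\xi)}d\xi=n^{d/2}e^{-n(I-S_0)}\big(C(x,y)+o(1)\big).$$

This holds uniformly on a complex neighbourhood of $(x^0,y^0)$, with $C$ holomorphic and nonzero. By (5.10), $q_n^{(2)}$ is locally $O(e^{-cn})$ in the Sobolev norm $H^{-d}$.

To improve this bound, consider $(r,x',y')\mapsto p_{t+r/n}(nx+x',ny+y')$ on the unit box. By (5.9) it solves a parabolic equation whose ellipticity constant and coefficient bounds are uniform in $n$. By (2.2) and Markov's inequality its $L^1$-norm is $O(e^{-nS_0})$. So each derivative of $q_n$ grows at most polynomially in $n$. The same is true of $q_n^{(1)}$, by its integral formula, and hence of $q_n^{(2)}$.

Interpolation of Sobolev norms now shows that each derivative of $q_n^{(2)}$ is $O(e^{-cn/2})$. On a neighbourhood where $|I-S_0|<c/4$, the ratio $q_n^{(2)}/q_n^{(1)}$ therefore tends to zero with all derivatives. This proves (5.11).

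If $p_t$ were D-algebraic, then $I$ would be D-algebraic by (L). But $\nabla_yI=-\lambda(x,y)$ and $\nabla_xI=v_t(\lambda(x,y))$, and the map $y\mapsto\lambda(x^0,y)$ is locally invertible. Thus $v_t$ would be D-algebraic, contrary to Corollary 3.4.

**(2)** Suppose Condition 2.2 holds, there is an arrow, and $p_t$ is D-algebraic. The density factorizes over the components, so we may assume the graph is a single star with centre $1$ and $d\ge2$. As $x\to0$, weak convergence and the interior estimates for the forward equation give $p_t(x,\cdot)\to p_t(0,\cdot)$ with all derivatives. By (L), $p_t(0,\cdot)$ is D-algebraic. We shall extract the gamma function from its behaviour as $y_1\to0$.

We use the notation of the proof of Theorem 3.1. For a leaf $j$, let $\eta$ solve the equation in (5.1) with $\eta(t)=0$ and $\dot\eta(t)=-1$. Since $e^{b_{jj}s}(\dot u_j\eta-u_j\dot\eta)$ is constant,

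$$u_j(t)=H_j(\lambda_1)\big(\lambda_j+G_j(\lambda_1)\big),\qquad H_j=e^{-b_{jj}t}\eta(0),\quad G_j=-\dot\eta(0)/\eta(0).$$

In the variable $\omega$, the equation has a regular singular point at $0$ with exponents $0$ and $1$. It has solutions $f_1$ and $f_2=f_0+b_{1j}f_1\log\omega$, where $f_1=\omega+O(\omega^2)$ and $f_0=1+O(\omega)$ are holomorphic at $0$. Write $\eta=c_1f_1+c_2f_2$. The coefficients are holomorphic in $\omega(t)$, hence in $1/\lambda_1$ near $0$.

For real $\lambda_1>0$, the function $e^{b_{jj}s}\dot\eta$ increases wherever $\eta>0$. Working backwards from $s=t$ gives $\eta(0)\ge\int_0^te^{b_{jj}s}ds$, so $c_2>0$ at $\lambda_1=\infty$. Consequently $H_j$ and $G_j$ are holomorphic for large $|\lambda_1|$ with $|\arg\lambda_1|<\pi$, and there

$$H_j\to H_j(\infty)>0,\qquad G_j=b_{1j}\log\lambda_1+C_j+o(1)\qquad(\lambda_1\to\infty).$$

The Laplace transform $\prod_ju_j(t)^{-a_j}$ of $Q_t(0,\cdot)$ can be inverted explicitly in $\lambda_2,\dots,\lambda_d$. With $y'=(y_2,\dots,y_d)$, the result is

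$$\Psi(\lambda_1,y')=u_1(t)^{-a_1}\prod_{j\ge2}\frac{y_j^{a_j-1}e^{-y_jG_j}}{\Gamma(a_j)H_j^{a_j}}=(1+o(1))\,c(y')\,\lambda_1^{-\alpha(y')},$$

where

$$\alpha(y')=a_1+\sum_{j\ge2}b_{1j}y_j,\qquad c(y')=\mathrm{const}\cdot\prod_{j\ge2}y_j^{a_j-1}e^{-C_jy_j}.$$

Since $\Psi$ is holomorphic and decays in the slit region, the remaining inversion is

$$p_t(0,y)=\frac1{2\pi\mathrm i}\int e^{\lambda_1y_1}\Psi(\lambda_1,y')\,d\lambda_1 .$$

The contour consists of a large circular arc and the two rays $\arg\lambda_1=\pm3\pi/4$. For small $y_1$ take the radius $1/y_1$ and substitute $\lambda_1=\zeta/y_1$. Dominated convergence and Hankel's formula give

$$\frac{y_1^{1-\alpha(y')}\,p_t(0,y)}{c(y')}\longrightarrow\frac1{\Gamma(\alpha(y'))}\qquad(y_1\downarrow0).$$

The convergence is locally uniform for complex $y'$ near the positive orthant, so it holds with all derivatives in $y'$. By (L) the limit is D-algebraic. Since $\alpha$ is a nonconstant affine function, $\Gamma$ is then D-algebraic. This contradicts the theorem of Hölder (1887) that $\Gamma$ satisfies no algebraic differential equation. $\square$
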